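\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\qa}{{\bf a}}\newcommand{\qe}{{\bf e}}\newcommand{\qu}{{\bf u}}
\newcommand{\qv}{{\bf v}}\newcommand{\qw}{{\bf w}}\newcommand{\qx}{{\bf x}}
\newcommand{\qy}{{\bf y}}
\newcommand{\qA}{{\bf A}}\newcommand{\qC}{{\bf C}}\newcommand{\qE}{{\bf E}}
\newcommand{\qG}{{\bf G}}\newcommand{\qI}{{\bf I}}\newcommand{\qK}{{\bf K}}
\newcommand{\qP}{{\bf P}}\newcommand{\qQ}{{\bf Q}}\newcommand{\qR}{{\bf R}}
\newcommand{\qT}{{\bf T}}\newcommand{\qU}{{\bf U}}\newcommand{\qV}{{\bf V}}
\newcommand{\qW}{{\bf W}}\newcommand{\qX}{{\bf X}}\newcommand{\qY}{{\bf Y}}
\newcommand{\qZ}{{\bf Z}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\Ex}{{\sf E}}\newcommand{\Pb}{{\sf P}}\newcommand{\Var}{{\sf Var}}
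\newcommand{\tr}{{\sf tr}}\newcommand{\mse}{{\sf mse}}\newcommand{\nnz}{{\sf nnz}}
\newcommand{\sfM}{{\sf M}}\newcommand{\spn}{{\sf sp}}\newcommand{\dist}{{\sf dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the Computational Cost of Row-Orthogonal Performance in Sparse Vector Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structurally orthogonal measurement matrices are used in compressed sensing because they are both fast and accurate. We ask how much accuracy a given amount of computation can buy. The signal is complex Bernoulli--Gaussian with density $\rho$, the measurement ratio $\alpha\in(\rho,1)$ is rational, the matrix obeys a power constraint, and the decoder is Bayes-optimal. Accuracy is measured by the excess of the large-system, low-noise sensitivity over $\rho(1-\rho)/(\alpha-\rho)$, the value for a Haar row-orthonormal matrix with known support. Among all matrices with at most $d$ nonzero entries per column on average, we prove that the least excess is of exact order $d^{-2}$ for large $d$. Among all matrices computed with at most $\ell$ two-wire unitary gates per signal entry, it is of exact order $16^{-\ell}$ for large $\ell$ when $\alpha=1/2$. For other $\alpha$, our bounds on the exponent differ by the factor $4\alpha(1-\alpha)$. Thus at $\alpha=1/2$, an excess $\eps$ at signal length $N$ costs $\frac N4\log_2\frac1\eps+O(N)$ gates. This is half the number that block-diagonal designs built from fast Fourier transforms (FFTs) need even with known support. The optimal orders are attained by FFT butterflies wired without short cycles, together with a light outer code. The lower bounds are non-asymptotic and hold for every decoder. The replica method is not used.
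\end{abstract}

\section*{\sc I. Introduction}
In noisy compressed sensing, a sparse vector $\qx\in\bbC^N$ is to be estimated from $M=\alpha N<N$ measurements
\begin{equation}\label{eq:model}
\qy=\qA\qx+\sigma\qw ,
\end{equation}
where $\qw$ is Gaussian noise. When $N$ is large, multiplication by $\qA$ and $\qA^H$ is the main expense, both in acquisition and in iterative solvers such as those for LASSO. Dense random matrices are therefore replaced by matrices assembled from FFTs, often of a size much smaller than $N$ \cite{Do}.

Wen, Zhang, Wong, Chen and Yuen \cite{Wen} examined what this replacement does to the mean squared error (MSE). Extending \cite{Vehkapera}, they used the replica method to evaluate LASSO on arrays of Haar blocks. In their comparison, the row-orthonormal (``Type-A'') matrix was best and the Gaussian matrix was worst. They also found that some arrays of smaller FFTs match Type-A, which is attractive for parallel hardware. Their blocks have size tending to infinity, however, so that the cost per signal entry is unbounded. The question behind their comparison is thus left open: \emph{how close can one come to Type-A performance with a prescribed amount of computation, and are FFT blocks the right way to spend it?}

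One line of later work shows that many matrices behave like Haar matrices in the limit. This is known for regularized regression \cite{Dudeja}, for the spectra of random column subsets \cite{Farrell,HZG17,Kunisky}, and for the basis pursuit threshold under an $\ell_4$ condition on the row-space projection \cite{Chen}. Different spectra within the rotationally invariant class are compared in \cite{Tan}. These results do not say what a cheaper matrix must lose.

A second line considers all matrices, without a cost constraint. Wu and Verd\'u \cite{WuVerdu} introduced the noise sensitivity of the optimal linear encoder and found its threshold, and Cand\`es and Davenport \cite{Candes} bounded the minimax error up to constants. Closest to our converse is the erasure Welch bound of Haikin, Zamir and Gavish \cite{HZG18,HGMZ}. They showed that the fourth powers of the column correlations enter the fourth spectral moment of a random subframe. They raised the corresponding question for the inverse moment, which governs the MSE.

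A third line concerns cheap matrices. Sparse random designs have been compared with Gaussian ones in \cite{Guo,WWR,Angelini}, and order-optimal sparse schemes are given in \cite{Bakshi}. Ailon \cite{Ailon} proved that the normalized Fourier transform needs $\frac12N\log_2N$ unitary gates. His bound concerns one prescribed matrix, whereas here any matrix with a small MSE is acceptable. We know of no earlier matching upper and lower bounds for the excess MSE as a function of cost.

For Bernoulli--Gaussian signals of density $\rho<\alpha$ and power-constrained matrices, we make the following contributions.
\begin{itemize}
\item We prove a stability theorem. If the known-support MSE is within $\eps\sigma^2$ of the Type-A value, then the matrix is nearly row-orthonormal, and the off-diagonal energy of its row-space projection lies mostly in entries of size $O(\sqrt\eps)$.
\item We deduce lower bounds on the excess MSE in terms of unitary gates, nonzero entries and block size. They hold for every $N$, every $\sigma\le1$ and every decoder, LASSO included.
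\item We show that $k$ layers of butterflies wired without short cycles have known-support excess $O(4^{-k})$ at fixed noise level. Wired as FFTs, the same layers have excess at least of order $2^{-k}$.
\item With $O(N)$ more gates, the excess $O(4^{-k})$ is attained at low noise by a decoder that does not know the support. This matches the lower bound for nonzero entries at every rational $\alpha$, and the lower bound for gates at $\alpha=1/2$.
\end{itemize}

Section II defines the error and cost measures. Section III states the results, Section IV discusses their consequences and scope, and Section V concludes. The proofs are in the appendices.

{\em Notations}---The columns of $\qA$ are $\qa_1,\ldots,\qa_N$. For an index set $T$, $\qA_T$ is the corresponding column submatrix and $\spn(T)$ is its column space. We abbreviate $T\setminus\{i\}$ by $T-i$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and $\rho$.

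\section*{\sc II. Problem Formulation}
Fix $0<\rho<\alpha<1$ with $\alpha=m_0/n_0$ rational, and let $N$ run over the multiples of $n_0$. Each index belongs to the support $S$ of $\qx$ independently with probability $\rho$. The nonzero entries of $\qx$ and the entries of $\qw$ are independent standard complex Gaussians, and $0<\sigma\le1$. As in \cite{Wen,WuVerdu}, all matrices $\qA\in\bbC^{M\times N}$ obey the power constraint
\begin{equation}\label{eq:power}
\tr(\qA\qA^H)\le M .
\end{equation}

The least error of any decoder is $\mse(\qA)=N^{-1}\Ex\|\qx-\Ex[\qx\,|\,\qy]\|^2$. If $S$ is revealed to the decoder, the least error becomes $\sigma^2\xi(\qA)$, where
\begin{equation}\label{eq:xi}
\xi(\qA)\triangleq\frac1N\,\Ex\,\tr\left(\sigma^2\qI+\qA_S^H\qA_S\right)^{-1}\le\frac{\mse(\qA)}{\sigma^2}.
\end{equation}
To define the benchmark, put
\begin{equation}
\Lambda(p)\triangleq\frac{p(1-p)}{\alpha-p},\qquad 0\le p<\alpha .
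\end{equation}
This function is increasing, since $\Lambda'(p)=1+\alpha(1-\alpha)/(\alpha-p)^2$. Let $\xi_\sigma$ be the unique solution in $(0,\rho/\sigma^2)$ of
\begin{equation}\label{eq:bench}
\xi_\sigma=\Lambda(\rho-\sigma^2\xi_\sigma),\qquad\mbox{and let}\qquad
\xi_0\triangleq\lim_{\sigma\to0}\xi_\sigma=\frac{\rho(1-\rho)}{\alpha-\rho}.
\end{equation}
For a Haar Type-A matrix, $\qA_S$ is a Type-B matrix in the terminology of \cite{Wen}, and its limiting spectrum gives $\xi(\qA)\to\xi_\sigma$. This explains the benchmark but is not needed in the proofs.

We use two measures of cost. One is the number $\nnz(\qA)$ of nonzero entries. The other counts butterflies.

\begin{Definition}
A unitary network has $N$ wires carrying $\qx$ and any number of further wires initialized to zero. A gate applies an arbitrary $2\times2$ unitary matrix to any two wires. After the last gate, $M$ of the wires are read out. We write $L(\qA)$ for the least number of gates of a network with output $\qA\qx$, and $L(\qA)=\infty$ if there is none.
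\end{Definition}

Such a matrix has $\|\qA\|\le1$ and so satisfies \eqref{eq:power}. The depth and wiring are unrestricted. A normalized radix-2 FFT of size $B$ has $\frac12\log_2B$ gates per input.

\section*{\sc III. Analytical Results}
We first describe the matrices that come close to the benchmark. Write $\qA=(\qA\qA^H)^{1/2}\qA_0$ with $\qA_0\qA_0^H=\qI_M$, making any choice if $\qA_0$ is not unique, and set
\begin{equation}
\qP=\qA_0^H\qA_0,\qquad \qQ=\qP-\alpha\qI_N .
\end{equation}
Then $\|\qQ\|\le1$ and $\|\qQ\|_F^2=\alpha(1-\alpha)N$.

\begin{Proposition}\label{Pro1}
Every $\qA$ obeying \eqref{eq:power} has $\xi(\qA)\ge\xi_\sigma$. Moreover, there is $\eps_0=\eps_0(\alpha,\rho)\in(0,1)$ such that if $\xi(\qA)\le\xi_\sigma+\eps$ with $0<\eps\le\eps_0$, then
\begin{subequations}
\begin{align}
\|\qA-\qA_0\|_F^2&\le C\eps N,\label{eq:tight}\\
\sum_{i,j:\,|Q_{ij}|\ge\theta}|Q_{ij}|^2&\le \frac{C\eps N}{\theta^2}\qquad\mbox{for all }0<\theta\le1 .\label{eq:flat}
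\end{align}
\end{subequations}
\end{Proposition}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

According to \eqref{eq:flat}, the energy of a typical row of $\qQ$ must be shared among at least $c/\eps$ entries. Spreading it so widely takes computation.

\begin{Theorem}\label{Th1}
For every $N$, every $0<\sigma\le1$ and every $\qA$ obeying \eqref{eq:power},
\begin{equation}\label{eq:converse}
\frac{\mse(\qA)}{\sigma^2}-\xi_\sigma\ \ge\ \xi(\qA)-\xi_\sigma\ \ge\
\begin{cases}
c\,2^{-\ell/(\alpha(1-\alpha))}&\mbox{if }L(\qA)\le\ell N,\\
c\,d^{-2}&\mbox{if }\nnz(\qA)\le dN,\ d\ge1,\\
c\,B^{-1}&\mbox{if $\qA$ is block diagonal with}\\[-1mm]
&\mbox{at most $B$ columns per block.}
\end{cases}
\end{equation}
\end{Theorem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

We turn to the construction. A \emph{$k$-layer network} has $k$ layers of butterflies
\[
(a,b)\mapsto\left(\frac{a+b}{\sqrt2},\frac{a-b}{\sqrt2}\right),
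\]
each layer pairing up all the wires. They are followed by a layer of \emph{output units}. An output unit takes $n_0$ wires, applies the unitary $n_0$-point discrete Fourier transform, and reads out the first $m_0$ results. An $n_0\times n_0$ unitary matrix is a product of at most $n_0^2$ gates. Hence the resulting matrix is row-orthonormal, has ratio $\alpha$, is computed in depth at most $k+C$, and satisfies
\begin{equation}\label{eq:cost}
L(\qA)\le(k/2+C)N,\qquad \nnz(\qA)\le C2^kN .
\end{equation}

The \emph{wiring graph} has the butterflies and output units as vertices and the wires between them as edges. Start from a connected $k$-layer network with at most $2n_0$ inputs. Every finite cover of its wiring graph defines another $k$-layer network, and there are normal covers of arbitrarily large girth (Lemma \ref{Lem:cover}). We call the matrices of these covers \emph{tree-like butterfly matrices}.

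The reason for avoiding cycles is the following. An entry of $\qA^H\qA$ is a sum over paths that climb from one input to the output layer and then descend to another input. In an FFT, the descending paths fall back into the block of $2^k$ inputs from which they came. Without short cycles they keep branching, and they reach on the order of $4^k$ inputs. Each layer thus spreads the energy twice. To turn this into an error bound, we study the effective gain of entry $i$,
\begin{equation}\label{eq:ri}
r_i\triangleq\min_{\qu}\left\{\|\qa_i+\qA_{S-i}\qu\|^2+\sigma^2\|\qu\|^2\right\}.
\end{equation}
Put $\kappa\triangleq(\alpha-\rho)/(1-\rho)$, so that $\xi_0=\rho/\kappa$.

\begin{Proposition}\label{Pro2}
For every $k\ge1$ and $0<\sigma\le1$ there is a number $\mu\ge\kappa$ such that every $k$-layer tree-like butterfly matrix of sufficiently large girth satisfies, for all $i$,
\begin{equation}
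\Ex(r_i-\mu)^2\le C4^{-k},\qquad \Pb\{r_i<\kappa/2\}\le C4^{-3k}.
\end{equation}
The required girth may depend on $k$ and $\sigma$, but $C$ does not.
\end{Proposition}

\begin{Theorem}\label{Th2}
For every $k\ge1$ and $0<\sigma\le1$, every $k$-layer tree-like butterfly matrix of sufficiently large girth satisfies $\xi(\qA)\le\xi_\sigma+C\sigma^{-4}4^{-k}$.
\end{Theorem}
\begin{IEEEproof}Both statements are proved in Appendix C.\end{IEEEproof}

Theorem \ref{Th2} assumes a known support and a fixed noise level. For fixed $k$, the matrices have null vectors of bounded support, which cause an error floor as $\sigma\to0$. A few additional measurements remove the floor, and the support then need not be known.

\begin{Theorem}\label{Th3}
For every $k\ge k_0(\alpha,\rho)$ there are matrices $\qA_N\in\bbC^{\alpha N\times N}$, independent of $\sigma$, that satisfy \eqref{eq:power}, \eqref{eq:cost} and
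\begin{equation}
\limsup_{\sigma\to0}\ \limsup_{N\to\infty}\ \frac{\mse(\qA_N)}{\sigma^2}\le\xi_0+C4^{-k}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Define the least noise sensitivity under a gate budget by
\[
\xi_{\rm gate}(\ell)\triangleq\limsup_{\sigma\to0}\ \limsup_{N\to\infty}\ \inf_{L(\qA)\le\ell N}\frac{\mse(\qA)}{\sigma^2}.
\]
Define $\xi_{\rm nnz}(d)$ in the same way, with the infimum over all $\qA$ that obey \eqref{eq:power} and $\nnz(\qA)\le dN$.

\begin{Corollary}\label{Cor1}
For all sufficiently large $d$ and $\ell$,
\begin{equation}
c\,d^{-2}\le\xi_{\rm nnz}(d)-\xi_0\le C\,d^{-2},\qquad
c\,2^{-\ell/(\alpha(1-\alpha))}\le\xi_{\rm gate}(\ell)-\xi_0\le C\,2^{-4\ell}.
\end{equation}
In particular, if $\alpha=1/2$, then as $\eps\to0$ the least number of gates per entry that gives noise sensitivity at most $\xi_0+\eps$ is $\frac14\log_2(1/\eps)+O(1)$.
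\end{Corollary}
\begin{IEEEproof}
For the lower bounds, let $\sigma\to0$ in Theorem \ref{Th1}. For the upper bounds, use Theorem \ref{Th3} with $k=\lfloor\log_2(d/C)\rfloor$ and $k=\lfloor2(\ell-C)\rfloor$, respectively.
\end{IEEEproof}

\section*{IV. Discussions}
\subsection*{A. FFT Blocks}
Consider an array of $B$-point FFTs of one of the shapes in \cite{Wen}, with a fixed number $L_c$ of block columns. It handles at most $L_cB$ signal entries, so a longer signal is measured by a direct sum of such arrays. By Theorem \ref{Th1}, the excess is at least $c/(L_cB)$, whatever the scrambling and the gains, and even if the support is known. When each entry passes through a full radix-2 FFT, an excess $\eps$ therefore takes at least
\[
\frac N2\log_2\frac1\eps-O(N)
\]
gates. Theorem \ref{Th3} reaches the same excess with $\frac N4\log_2\frac1\eps+O(N)$ gates at every rational $\alpha\in(\rho,1)$. At $\alpha=1/2$, the ratio used in many of the experiments of \cite{Wen}, no unitary network can improve the constant $1/4$.

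\subsection*{B. Parallel Computation}
For parallel time, the answer is sharp at every ratio and does not require unitary gates.

\begin{Corollary}\label{Cor2}
Fix $\sigma\in(0,1]$ and consider linear circuits of fan-in two with arbitrary complex coefficients. The least depth of a circuit whose matrix obeys \eqref{eq:power} and $\xi(\qA)\le\xi_\sigma+\eps$, for some $N$, is $\frac12\log_2(1/\eps)+O(1)$ as $\eps\to0$.
\end{Corollary}
\begin{IEEEproof}
In depth $k$, each output depends on at most $2^k$ inputs, so $\nnz(\qA)\le2^kN$. Apply Theorems \ref{Th1} and \ref{Th2}.
\end{IEEEproof}

\subsection*{C. Scope}
We count the cost of applying the matrix, not that of decoding. The decoder in Theorem \ref{Th3} searches exhaustively inside blocks whose size is independent of $N$ but may be very large. LASSO is subject to Theorem \ref{Th1}, but we do not claim that it attains the upper bounds. The lower bound on gates is for unitary networks and is not a size bound for general arithmetic circuits. Finally, for $\alpha\ne1/2$ we have not determined the constant in the gate count. It lies between $\alpha(1-\alpha)$ and $1/4$.

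\section*{V. Conclusion}
We have quantified the computation needed to approach Type-A performance for Bernoulli--Gaussian signals under optimal decoding.
\begin{itemize}
\item At low noise, an excess $\eps$ needs on the order of $\eps^{-1/2}$ nonzero entries per column, and this many suffice.
\item It needs on the order of $\log(1/\eps)$ unitary gates per entry. At $\alpha=1/2$ the number is $\frac14\log_2(1/\eps)+O(1)$.
\item Butterflies wired without short cycles attain these bounds, with asymptotically half the gates of FFT blocks.
\end{itemize}
The gate constant for $\alpha\neq1/2$, and the corresponding trade-off for LASSO, remain open.

\section*{\sc Appendix A: Proof of Proposition \ref{Pro1}}
Throughout the appendices, $t=\sigma^2$.

\subsection*{A.1 Leave-One-Out Identities}
Let $\qK=t(t\qI+\qA_S\qA_S^H)^{-1}$ and $\qX=\Ex\qK$. Both are positive definite and at most $\qI$. Define $\qK_i$ like $\qK$, with $S-i$ in place of $S$. Then $r_i=\qa_i^H\qK_i\qa_i$. Put $z_i=t+r_i$, and note that $\qK_i$ and $z_i$ are independent of the event $i\in S$. The matrix inversion lemma gives
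\begin{equation}\label{eq:SM}
\qK\qa_i=\frac t{z_i}\qK_i\qa_i\quad(i\in S),\qquad \qK\qa_i=\qK_i\qa_i\quad(i\notin S).
\end{equation}
For $i\in S$, the $i$th diagonal entry of $(t\qI+\qA_S^H\qA_S)^{-1}$ is $1/z_i$. Expansions of this kind are standard. They are applied to expected residual projections in \cite{Derezinski}.

Let $\ang{\cdot}$ denote the average over $S$ and a uniformly chosen index $i$. Write $\xi=\xi(\qA)$, $p=\rho-t\xi$ and $\zeta=\rho/\xi$. Then $\xi=\rho\ang{1/z_i}$, so that $\zeta\ge t$ is the harmonic mean of $z_i$ and $0\le p<\rho$. Since $\qI-\qK=t^{-1}\sum_{i\in S}\qK\qa_i\qa_i^H$, we obtain
\begin{equation}\label{eq:Y}
\qY\triangleq\qI-\qX=\qV\qA^H,\qquad \tr\,\qY=N\rho\ang{r_i/z_i}=Np,
\end{equation}
where $\qV$ has columns $\qv_i=\Ex[(\rho/z_i)\qK_i\qa_i]$. Also, by \eqref{eq:SM},
\begin{equation}\label{eq:psi}
\qa_i^H\qX\qa_i=\Ex\psi(z_i),\qquad \psi(z)\triangleq(1-\rho)(z-t)+\rho t(1-t/z).
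\end{equation}
The function $\psi$ is $1$-Lipschitz on $[t,\infty)$, and $\psi(\zeta)=p(1-p)/\xi$. Moreover, $\ang{\psi(z_i)}=\psi(\zeta)+(1-\rho)(\ang{z_i}-\zeta)$ and $\ang{z_i}-\zeta=\ang{(z_i-\zeta)^2/z_i}$. Therefore
\begin{equation}\label{eq:ID}
(1-\rho)\ang{\frac{(z_i-\zeta)^2}{z_i}}=\frac1N\tr(\qX\qA\qA^H)-\frac{p(1-p)}\xi .
\end{equation}

\subsection*{A.2 Near Row-Orthonormality}
Put $g_i=\rho/z_i$ and $\nu_i=g_i/(1-\rho+tg_i)$. Averaging \eqref{eq:SM} over the event $i\in S$ shows that $\qv_i=\Ex[\nu_i\qK\qa_i]$. For any fixed vector $\qu$, the Cauchy--Schwarz inequality gives
\[
|\qu^H\qv_i|^2\le(\qu^H\qX\qu)\,\Ex[\nu_i^2\,\qa_i^H\qK\qa_i].
\]
Taking $\qu=\qX^{-1}\qv_i$ and using \eqref{eq:SM} again, we get
\[
\qv_i^H\qX^{-1}\qv_i\le\Ex[\nu_ig_ir_i]=\Ex H(g_i),\qquad H(g)\triangleq\frac{g}{1-\rho+tg}-g .
\]
The function $H$ is concave and $\ang{g_i}=\xi$. Hence $\qG=\qX^{-1/2}\qV$ satisfies
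\begin{equation}\label{eq:G}
\|\qG\|_F^2\le NH(\xi)=\frac{Np\xi}{1-p}.
\end{equation}

By \eqref{eq:Y}, $\qG\qA^H=F(\qY)$, where $F(y)=y/\sqrt{1-y}$. On $[0,1)$ we have $F''\ge1$. Let $\bar y=p/\alpha$ be the mean eigenvalue of $\qY$, put $\lambda=F(\bar y)$, and define
\[
\qR\triangleq F(\qY)-\lambda\qI-F'(\bar y)(\qY-\bar y\qI)\ \succeq\ \tfrac12(\qY-\bar y\qI)^2 .
\]
Then $\tr(\qG\qA^H)=M\lambda+\tr\,\qR$ and $M\lambda^2=Np^2/(\alpha-p)$. Expanding the square and using \eqref{eq:power} and \eqref{eq:G} yields
\begin{equation}\label{eq:master}
\|\qG-\lambda\qA\|_F^2+2\lambda\,\tr\,\qR\ \le\ \frac{Np}{1-p}\,\big(\xi-\Lambda(p)\big).
\end{equation}
Let $p_\sigma=\rho-t\xi_\sigma$. If $\xi<\xi_\sigma$, then $p>p_\sigma>0$, and \eqref{eq:master} gives $\xi\ge\Lambda(p)>\Lambda(p_\sigma)=\xi_\sigma$, which is absurd. This proves the first assertion.

We have $\rho-p_\sigma=t\Lambda(p_\sigma)\le p_\sigma/(\alpha-\rho)$, so $p_\sigma\ge c$ uniformly in $t\le1$. Suppose now that $\xi\le\xi_\sigma+\eps$, with $\eps\le\eps_0$ and $\eps_0$ small. Then $p_\sigma-\eps\le p\le p_\sigma$. The numbers $p$, $\xi$, $\lambda$, $F'(\bar y)$ and $\bar x\triangleq1-\bar y$ all lie in $[c,C]$, and
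\begin{equation}\label{eq:gap}
0\le\xi-\Lambda(p)\le C\eps .
\end{equation}

Work in an eigenbasis of $\qA\qA^H$, with eigenvalues $s_j$. Let $y_j$ and $\beta_j\ge0$ be the diagonal entries of $\qY$ and $\qR$, and let $\delta_j$ be the norm of row $j$ of $\qG-\lambda\qA$. By \eqref{eq:master} and \eqref{eq:gap},
\begin{equation}\label{eq:small}
\sum_j(\delta_j^2+\beta_j)+\|\qY-\bar y\qI\|_F^2\le C\eps N .
\end{equation}
The diagonal of the identity $F(\qY)=\lambda\qA\qA^H+(\qG-\lambda\qA)\qA^H$ gives
\[
\lambda|s_j-1|\le C|y_j-\bar y|+\beta_j+\delta_j\sqrt{s_j}.
\]
Multiplying by $|\sqrt{s_j}-1|/(\sqrt{s_j}+1)$, we find
\[
\lambda(\sqrt{s_j}-1)^2\le\big(C|y_j-\bar y|+\delta_j\big)|\sqrt{s_j}-1|+\beta_j .
\]
Thus $(\sqrt{s_j}-1)^2\le C\big((y_j-\bar y)^2+\delta_j^2+\beta_j\big)$. Since $\|\qA-\qA_0\|_F^2=\sum_j(\sqrt{s_j}-1)^2$, this proves \eqref{eq:tight}.

\subsection*{A.3 Spreading of the Projection}
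Because $\sum_j(y_j-\bar y)=0$,
\[
\tr(\qX\qA\qA^H)=\bar x\sum_js_j-\sum_j(y_j-\bar y)(s_j-1)\le N(\alpha-p)+C\eps N .
\]
Here we used \eqref{eq:small}, \eqref{eq:tight}, $|y_j-\bar y|\le1$ and $|s-1|\le2|\sqrt s-1|+(\sqrt s-1)^2$. By \eqref{eq:gap},
\begin{equation}\label{eq:psigap}
\alpha\bar x-\psi(\zeta)=\alpha-p-\frac{p(1-p)}{\xi}=\frac{(\alpha-p)(\xi-\Lambda(p))}\xi\in[0,C\eps].
\end{equation}
Hence the right side of \eqref{eq:ID} is at most $C\eps$.

Let $\qE=\qA-\qA_0$ have columns $\qe_i$. Call $i$ \emph{regular} if $\|\qe_i\|^2\le\bar x\theta/2$. At most $C\eps N/\theta$ indices are irregular. Every row and column of $\qQ$ has norm at most one, so these indices contribute at most $C\eps N/\theta$ to \eqref{eq:flat}. For regular $i$ we have $\|\qa_i\|\le2$ and $z_i\le5$. Consequently,
\begin{equation}\label{eq:var}
\sum_{i\ {\rm regular}}\Ex(z_i-\zeta)^2\le C\eps N .
\end{equation}

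Next we bound the variance of $z_i$ from below. For $j\ne i$, define $\qK_{ij}$ with both $i$ and $j$ removed from $S$, and put $\gamma_{ij}=\qa_i^H\qK_{ij}\qa_j$. Adding $j$ to the support decreases $z_i$ by exactly $|\gamma_{ij}|^2/(t+\qa_j^H\qK_{ij}\qa_j)$. Bessel's inequality for the centered support indicators then gives
\begin{equation}\label{eq:bessel}
\Var\,z_i\ge\frac{\rho(1-\rho)}{25}\sum_{j\ne i,\ j\ {\rm regular}}\big(\Ex|\gamma_{ij}|^2\big)^2 .
\end{equation}
Two applications of \eqref{eq:SM} show that $|\qa_i^H\qK\qa_j|\le|\gamma_{ij}|$. Thus the matrix $\qZ=\qA^H\qX\qA-\alpha\bar x\qI$ has $|Z_{ij}|^2\le\Ex|\gamma_{ij}|^2$ for $i\ne j$. For regular $i$, we have $|Z_{ii}|\le4$, and $|Z_{ii}|\le\Ex|z_i-\zeta|+C\eps$ by \eqref{eq:psi} and \eqref{eq:psigap}. From \eqref{eq:var} and \eqref{eq:bessel} we conclude that
\begin{equation}\label{eq:Z4}
\sum_{i,j\ {\rm regular}}|Z_{ij}|^4\le C\eps N .
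\end{equation}

Finally, $\qZ=\bar x\qQ+\qT+\qE^H\qX\qE$, where
\[
\qT=\qA_0^H(\qX-\bar x\qI)\qA_0+\qE^H\qX\qA_0+\qA_0^H\qX\qE,\qquad\|\qT\|_F^2\le C\eps N .
\]
Let $i,j$ be regular with $|Q_{ij}|\ge\theta$. Then $|\qe_i^H\qX\qe_j|\le\bar x|Q_{ij}|/2$, so one of $|Z_{ij}|$ and $|T_{ij}|$ is at least $\bar x|Q_{ij}|/4$. In either case,
\[
|Q_{ij}|^2\le C\theta^{-2}|Z_{ij}|^4+C|T_{ij}|^2 .
\]
Summing and using \eqref{eq:Z4} proves \eqref{eq:flat}. \hfill$\blacksquare$

\section*{\sc Appendix B: Proof of Theorem \ref{Th1}}
The first inequality is \eqref{eq:xi}. We may take $c\le\eps_0$. It then suffices to show that any $\eps\in(0,\eps_0]$ with $\xi(\qA)\le\xi_\sigma+\eps$ is at least the right side of \eqref{eq:converse}.

\subsection*{B.1 Gates}
Let $\qU$ be the unitary matrix of a network with $L$ gates, and let $\boldsymbol\Pi$ be the coordinate projection onto the wires that are read out. The unitary matrix $\qU^H(2\boldsymbol\Pi-\qI)\qU$ arises from a diagonal sign matrix by $2L$ multiplications with gates. By Lemma \ref{Lem:ent}, its entropy is at most $4L$. Its submatrix on the signal wires is $2\qC-\qI$, where $\qC=\qA^H\qA$. All terms of the entropy are nonnegative, so
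\begin{equation}\label{eq:Lent}
L\ge\sum_{i\ne j}|C_{ij}|^2\log_2\frac1{4|C_{ij}|^2}.
\end{equation}

Since $\|\qA\|\le1$, \eqref{eq:tight} gives $\|\qC-\qP\|_F^2\le C\eps N$. Let $m(u)$ be the sum of $|C_{ij}|^2$ over the pairs $i\neq j$ with $|C_{ij}|^2\ge u$. For each such pair, one of $|Q_{ij}|$ and $|C_{ij}-P_{ij}|$ is at least $|C_{ij}|/2$. Hence \eqref{eq:flat} gives $m(u)\le C\eps N/u$ for $0<u\le1$. Taking $\theta=\eps^{1/4}$ in \eqref{eq:flat} shows that $\sum_iQ_{ii}^2\le C\sqrt\eps N$, and therefore $|m(0)-\alpha(1-\alpha)N|\le C\sqrt\eps N$. Now \eqref{eq:Lent} yields
\[
L\ge m(0)\log_2\frac1{4\eps}-\frac1{\ln2}\int_\eps^1\frac{m(u)}u\,{\rm d}u
\ge\alpha(1-\alpha)N\log_2\frac1\eps-CN .
\]
This is the first bound.

\subsection*{B.2 Nonzero Entries}
At least $M/2$ rows of $\qA$ have at most $2d/\alpha$ nonzero entries each. Let $\qW$ consist of these rows, and let $\qW_0$ consist of the same rows of $\qA_0$. Then $\qW_0\qQ=(1-\alpha)\qW_0$, and $e\triangleq\|\qW-\qW_0\|_F\le C\sqrt{\eps N}$. Hence
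\[
\tr(\qW\qQ\qW^H)\ge\tfrac12\alpha(1-\alpha)N-C\sqrt\eps N .
\]
Write $\qQ=\qQ_1+\qQ_2$, where $\qQ_1$ holds the entries of modulus less than $\theta$. The sparsity of the rows gives
\[
|\tr(\qW\qQ_1\qW^H)|\le\theta(2d/\alpha)\|\qW\|_F^2\le2\theta dN .
\]
The Hermitian matrix $\qQ_2$ has rows of $\ell_1$ norm at most $1/\theta$, so $\|\qQ_2\|\le1/\theta$. By \eqref{eq:flat},
\[
|\tr(\qW\qQ_2\qW^H)|\le\|\qQ_2\|_F(\sqrt M+2e)+\|\qQ_2\|e^2\le C\sqrt\eps N/\theta .
\]
The choice $\theta=\alpha(1-\alpha)/(8d)$ now gives $\sqrt\eps\ge c/d$.

\subsection*{B.3 Blocks}
Any rank-$M$ projection whose range contains that of $\qA^H$ can serve as $\qP$, so we may take $\qP$ block diagonal. Then $\qQ$ has at most $BN$ nonzero entries, and \eqref{eq:flat} gives $\alpha(1-\alpha)\le\theta^2B+C\eps/\theta^2$. Taking $\theta^2=\alpha(1-\alpha)/(2B)$ gives $\eps\ge c/B$. \hfill$\blacksquare$

\section*{\sc Appendix C: Proofs of Proposition \ref{Pro2} and Theorem \ref{Th2}}
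\subsection*{C.1 Recursion on the Tree}
We pass to an infinite tree, in the manner of \cite{Bordenave}. The universal cover of the wiring graph defines an infinite network. A \emph{configuration} assigns square-summable values to its wires, satisfies the butterfly relations, and vanishes at the inputs outside $S$. Its \emph{energy} is the squared norm of the outputs read out plus $t$ times the squared norm of the inputs.

Input wires have level $0$, and wires leaving the $l$th layer have level $l$. Cutting a wire separates the network into two parts. Let $f$ be the infimum of the energy in the part from which the wire comes, given that the wire has value $1$. Let $b$ be the same infimum for the part that it enters. At an input wire $i$, we set $f=t$ if $i\in S$ and $f=\infty$ otherwise. There, $b$ is the quantity \eqref{eq:ri} for the infinite network.

The value of a wire is a unit-norm combination of the inputs below it, so $f\ge t$. Setting all other wires of the same or lower level to zero shows that $b\le1$.

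The butterfly relation is preserved when the two inputs, or the two outputs, are exchanged and one sign is changed. The energy of an output unit is invariant under cyclic shifts of its inputs. On a tree, a change of sign can be extended to a whole branch without changing its energy. Hence the laws of $f$ and $b$ depend only on the level $l$, and we write $f_l,b_l$ for variables with these laws.

For fixed $t$, the function $t/(t+x)$ is a uniform limit of polynomials on $[0,1]$. Thus $r_i=\qa_i^H\qK_i\qa_i$ is uniformly approximated by functions of a bounded neighborhood of input $i$. As the girth grows, all moments of $r_i$ therefore converge to those of $b_0$, uniformly in $i$. We will prove
\begin{equation}\label{eq:goal}
\Ex b_0\ge\kappa,\qquad\Var\,b_0\le C4^{-k},\qquad\|b_0-\Ex b_0\|_q\le C_q(3/4)^{2k}\quad(q\mbox{ even}),
\end{equation}
with constants independent of $k$ and $t$. Proposition \ref{Pro2} then follows with $\mu=\Ex b_0$, by Markov's inequality with $q=8$, since $(3/4)^{16}<4^{-3}$.

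Minimizing over the one free variable at a butterfly gives the function
\begin{equation}\label{eq:M}
\sfM(u,v;s)=\frac{u+v}2-\frac{(u-v)^2}{2(u+v+2s)},\quad\mbox{that is,}\quad
\frac1{\sfM+s}=\frac12\left(\frac1{u+s}+\frac1{v+s}\right).
\end{equation}
Infinite arguments are understood as limits. We only need the two cases $u,v\in(0,\infty]$, $s\in[0,1]$ and $u,v\in[0,1]$, $s\in(0,\infty]$. In both, $\sfM$ lies between $u$ and $v$. Different branches involve disjoint sets of inputs. Hence, in distribution and with independent arguments,
\begin{equation}\label{eq:rec}
f_{l+1}=\sfM(f_l,f_l';b_{l+1}),\qquad b_l=\sfM(b_{l+1},b_{l+1}';f_l),\qquad 0\le l<k,
\end{equation}
where primes denote independent copies. At an output unit,
\begin{equation}\label{eq:top}
b_k=\Psi\big(f_k^{(1)},\ldots,f_k^{(n_0-1)}\big).
\end{equation}
Here $\Psi$ takes values in $[0,1]$ and depends only on $m_0$ and $n_0$. It is a Schur complement, and so it is smooth on $(0,\infty)^{n_0-1}$.

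\subsection*{C.2 Two A Priori Facts}
For an index set $T$, put $h_i(T)=\dist(\qa_i,\spn(T-i))^2$. Clearly $r_i\ge h_i(S)$. If $\qA$ is row-orthonormal, then $\sum_{i\notin S}h_i(S)=M-\dim\spn(S)\ge M-|S|$. Since $h_i(S)$ is independent of the event $i\in S$, taking expectations gives
\begin{equation}\label{eq:hmean}
\ang{h_i(S)}\ge\kappa .
\end{equation}
In particular, $\Ex b_0\ge\kappa$.

The second fact is a conservation law:
\begin{equation}\label{eq:cons}
\Ex\frac{b_l}{b_l+f_l}=\rho\,\Ex\frac{b_0}{b_0+t}\in[\rho\kappa/2,\ \rho],\qquad0\le l\le k .
\end{equation}
To prove it, consider a butterfly with matrix $\qW$. Let $u,v$ be the values of $f$ on its input wires, and let $s,s'$ be the values of $b$ on its output wires. The least total energy, as a function of its two inputs, is the quadratic form with matrix ${\bf J}={\rm diag}(u,v)+\qW^H{\rm diag}(s,s')\qW$. The diagonal entries of ${\bf J}^{-1}$ and $\qW{\bf J}^{-1}\qW^H$ are the values of $1/(f+b)$ on the four wires. So $\tr({\bf J}{\bf J}^{-1})=2$ says that the sum of $b/(b+f)$ is the same on the input wires as on the output wires. Infinite $u,v$ follow by continuity. Taking expectations gives the equality in \eqref{eq:cons}. The bounds follow from $b_0+t\le2$ and $\Ex b_0\ge\kappa$.

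\subsection*{C.3 Concentration}
We use the metric $\varrho$ and the dispersions $\omega_q$ of Lemma \ref{Lem:avg}. On $[0,1]$, $\varrho$ is equivalent to the usual distance. We may assume that $k$ is large, since $0\le b_0\le1$.

\emph{Step 1: a crude bound for $b$.} By \eqref{eq:M}, $b_l=(b_{l+1}+b'_{l+1})/2-D_l$ with $0\le D_l\le1$. So $\Ex b_l$ is nondecreasing in $l$ and lies in $[\kappa,1]$, and $\sum_l\Ex D_l\le1$. Also,
\[
\Var\,b_l\le\tfrac34\Var\,b_{l+1}+3\,\Ex D_l^2 .
\]
Summing over $l$ gives $\sum_l\Var\,b_l\le C$.

\emph{Step 2: concentration of $f$.} Apply Lemma \ref{Lem:avg}(i) to the first recursion in \eqref{eq:rec}, with reference values $c_l=\Ex b_{l+1}$. It gives $\omega_q(f_l)\le C_q(3/4)^l$. Define $f_\star\in[0,\infty]$ by $(1+f_\star)^{-1}=\Ex(1+f_k)^{-1}$. Since $\sfM$ lies between its first two arguments, the mean of $(1+f_l)^{-1}$ changes by at most $\omega_2(f_l)$ from level $l$ to level $l+1$. Hence
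\begin{equation}\label{eq:fconc}
\|\varrho(f_l,f_\star)\|_q\le C_q(3/4)^l .
\end{equation}

\emph{Step 3: location of $f_\star$.} By Step 1, some level $l\ge k/2$ has $\Var\,b_l\le C/k$. Put $\beta=\Ex b_l\in[\kappa,1]$. Then
\[
\left|\frac{b_l}{b_l+f_l}-\frac\beta{\beta+f_\star}\right|\le\frac{|b_l-\beta|+\varrho(f_l,f_\star)}\beta ,
\]
and the right side has mean at most $C/\sqrt k$. By \eqref{eq:cons}, $f_\star\in[c,C]$ for large $k$.

\emph{Step 4: concentration of $b$.} The function $\Psi$ is bounded, and it is smooth near $(f_\star,\ldots,f_\star)$ uniformly for $f_\star\in[c,C]$. So it differs from its value at this point by at most $C\sum_j\varrho(f_k^{(j)},f_\star)$. By Jensen's inequality, $\|\varrho(f_k,f_\star)\|_q\le\omega_q(f_k)$. Thus \eqref{eq:top} gives $\omega_q(b_k)\le C\omega_q(f_k)$.

By \eqref{eq:fconc} and Step 3, both parts of Lemma \ref{Lem:avg} apply to the sequence $b_k,b_{k-1},\ldots,b_0$, with constant reference value $f_\star$. They give
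\begin{equation}\label{eq:bconc}
\omega_q(b_l)\le C_q(3/4)^{2k-l},\qquad\omega_2(b_0)\le C2^{-k/2}\omega_2(f_k).
\end{equation}

\emph{Step 5: the exact rate.} The first bound in \eqref{eq:bconc} shows that $\sum_l\|b_l-\Ex b_l\|_2\le C$. We may therefore repeat Step 2 with part (ii) of the lemma, obtaining $\omega_2(f_k)\le C2^{-k/2}$. Hence $\omega_2(b_0)\le C2^{-k}$. Together with \eqref{eq:bconc} at $l=0$, this proves \eqref{eq:goal} and Proposition \ref{Pro2}. \hfill$\blacksquare$

\subsection*{C.4 Proof of Theorem \ref{Th2}}
For row-orthonormal $\qA$, \eqref{eq:Y} gives $\tr(\qX\qA\qA^H)=N(\alpha-p)$. Identity \eqref{eq:ID} becomes
\[
\xi-\Lambda(p)=\frac{(1-\rho)\xi}{\alpha-p}\ang{\frac{(z_i-\zeta)^2}{z_i}}.
\]
The harmonic mean $\zeta$ minimizes $\ang{(z_i-a)^2/z_i}$ over $a$. Taking $a=t+\mu$ and using $z_i\ge t$, we bound the average by $C4^{-k}/t$. Also $\xi\le\rho/t$. Finally, $\xi\ge\xi_\sigma$ implies $\Lambda(p)\le\xi_\sigma$. Hence $\xi-\xi_\sigma\le\xi-\Lambda(p)\le Ct^{-2}4^{-k}$. \hfill$\blacksquare$

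\section*{\sc Appendix D: Proof of Theorem \ref{Th3}}
Put $\eps=4^{-k}$. We construct one finite block, with a decoder that may declare a few entries erased. The erased entries are then recovered from an outer code.

\subsection*{D.1 The Block}
Let $\rho_1=(\rho+\alpha)/2$. Choose a tree-like butterfly matrix $\qA$, with $n$ columns, for which Proposition \ref{Pro2} holds at both densities $\rho$ and $\rho_1$ with the auxiliary noise level $t=\eps^3$. In this subsection, $r_i$ and $p$ refer to this $t$, not to the actual noise.

Averaging \eqref{eq:psi} over $i$ gives $(1-\rho)\ang{r_i}+tp=\alpha-p$. Together with \eqref{eq:hmean}, this yields
\[
\ang{r_i-h_i(S)}\le\frac{\rho-p}{1-\rho}=\frac\rho{1-\rho}\ang{\frac t{t+r_i}}\le C\eps^3 .
\]
The deck group of the cover preserves $\qA$ through simultaneous permutations of rows and columns. Its orbits on the columns have equal size, and there are at most $2n_0$ of them. Since $0\le r_i-h_i(S)\le1$, we get $\Ex(r_i-h_i(S))\le C\eps^3$ for each $i$. Proposition \ref{Pro2} now gives
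\begin{equation}\label{eq:hconc}
\Ex(h_i(S)-\mu)^2\le C\eps,\qquad\Pb\{h_i(S)<\kappa/4\}\le C\eps^3 .
\end{equation}
The same argument at density $\rho_1$ shows that a support $S_1$ of that density has $\Pb\{h_i(S_1)=0\}\le C\eps^3$.

Let $\bar h=\ang{h_i(S)}\ge\kappa$. The quadratic
\[
\frac1{\bar h}-\frac{h-\bar h}{\bar h^2}+\frac{4(h-\bar h)^2}{\kappa\bar h^2}
\]
is at least $1/h$ for $h\ge\kappa/4$, and it is positive for smaller $h$. Hence
\begin{equation}\label{eq:invh}
\rho\ang{\frac{{\sf I}_{\{h_i(S)\ge\kappa/4\}}}{h_i(S)}}\le\frac\rho\kappa+C\eps=\xi_0+C\eps ,
\end{equation}
where ${\sf I}$ denotes an indicator and the quotient is zero when the indicator is.

\subsection*{D.2 The Block Decoder}
Let $\mathcal V$ be the finite family of subspaces spanned by columns of $\qA$. For $V\in\mathcal V$, put $T=\{j:\qa_j\in V\}$. Call $i$ \emph{erased for $V$} if one of the following holds:
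\begin{itemize}
\item[(E1)] $\qa_i\in\spn((T\cup J)-i)$ for some set $J$ of at most two indices;
\item[(E2)] $i\in T$ and $h_i(T)<\kappa/4$.
\end{itemize}
For every other $i$, define a linear functional $\phi_{V,i}$ as follows. If $i\notin T$, it is zero. If $i\in T$, then $\phi_{V,i}(\qy)=\qu^H\qy/\|\qu\|^2$, where $\qu$ is the component of $\qa_i$ orthogonal to $\spn(T-i)$. In both cases, $\phi_{V,i}(\qa_j)={\sf I}_{\{j=i\}}$ for all $j\in T$.

Put $\tau=\sigma^{0.9}$. Given the block measurements $\qy$, the decoder chooses $\hat V\in\mathcal V$ of least dimension with $\dist(\qy,\hat V)\le\tau$, breaking ties in a fixed order. It erases the indices that are erased for $\hat V$, and it outputs $\hat x_i=\phi_{\hat V,i}(\qy)$ for the others. Let $\Delta_i=\Ex[|\hat x_i-x_i|^2;\ i\mbox{ not erased}]$. We claim that
\begin{equation}\label{eq:block}
\limsup_{\sigma\to0}\Pb\{i\mbox{ erased}\}\le C\eps^3,\qquad
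\limsup_{\sigma\to0}\frac{\Delta_i}{\sigma^2}\le\frac4\kappa,\qquad
\limsup_{\sigma\to0}\sum_{i=1}^n\frac{\Delta_i}{n\sigma^2}\le\xi_0+C\eps .
\end{equation}
In the proof, constants inside $O(\cdot)$ may depend on the block.

\emph{The correct subspace.} Let $V=\spn(S)$. Then $\spn(T-i)$ is spanned by the columns in $S-i$ and at most one more column, whose index is not $i$. So (E1) implies $\qa_i\in\spn((S\cup J)-i)$ for some $J$ with $|J|\le3$. Form $S_1$ by adding each index to $S$ independently with probability $\eta=(\rho_1-\rho)/(1-\rho)$. Given $S$, we have $J\subseteq S_1$ with probability at least $\eta^3$. Therefore (E1) has probability at most $\eta^{-3}\Pb\{h_i(S_1)=0\}\le C\eps^3$.

If (E1) fails and $i\in T$, then $i\in S$ and $\spn(T-i)=\spn(S-i)$, so that $h_i(T)=h_i(S)$. By \eqref{eq:hconc}, $i$ is thus erased for $V$ with probability at most $C\eps^3$. If $i$ is not erased, then $\phi_{V,i}(\qy)-x_i$ vanishes for $i\notin S$, and it has conditional mean square $\sigma^2/h_i(S)$ for $i\in S$. By \eqref{eq:invh}, the event $\hat V=\spn(S)$ contributes no more than \eqref{eq:block} allows.

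\emph{A wrong subspace.} The event $\|\sigma\qw\|>\tau$ has probability $O(\tau^4)$. Outside this event, $\dim\hat V\le\dim\spn(S)$ and $\dist(\qA\qx,\hat V)\le2\tau$. If $\hat V=V\ne\spn(S)$, it follows that
\[
a\triangleq\dim(V+\spn(S))-\dim V\ge1 .
\]
For given $S$ and $V$, the projection of $\qA\qx$ onto $V^\perp$ is a complex Gaussian vector of rank $a$. Its norm is at most $2\tau$ with probability $O(\tau^{2a})$. Hence $\Pb\{\hat V\ne\spn(S)\}=O(\tau^2)$, which completes the proof of the first bound in \eqref{eq:block}.

The functionals form a finite family, so all moments of the errors are $O(1)$. By H\"older's inequality, the events $\|\sigma\qw\|>\tau$ and $a\ge2$, of probability $O(\sigma^{3.6})$, contribute $o(\sigma^2)$ to $\Delta_i$.

Suppose that $a=1$ and that $i$ is not erased for $V$. The subspace $\spn(T-i)$ has codimension at most two in $V+\spn(S)$. So $\spn((T\cup S)-i)=\spn((T\cup J)-i)$ for some $J$ with $|J|\le2$. As (E1) fails, this subspace does not contain $\qa_i$. Choose a functional $\phi$, depending only on $(S,V,i)$, that vanishes on it and has $\phi(\qa_i)=1$. Then $\phi(\qA\qx)=x_i$, and $\phi=\phi_{V,i}$ on $V$. Consequently,
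\[
|\hat x_i-x_i|\le|(\phi_{V,i}-\phi)(\qA\qx)|+|\phi_{V,i}(\sigma\qw)|=O(\tau).
\]
This case contributes $O(\tau^4)=o(\sigma^2)$, and \eqref{eq:block} is proved.

\subsection*{D.3 The Outer Code}
We use a real-valued version of sparse-graph erasure decoding \cite{Luby}. Take a simple regular graph of degree $1/\eps=4^k$ and girth at least $g$. Place one copy of the block on each edge $e$, with signal $\qx^{(e)}\in\bbC^n$. Measure
\[
\sqrt{1-\eps}\;\qA\qx^{(e)}\quad\mbox{for each edge $e$},\qquad
\frac\eps{\sqrt2}\sum_{e\ni v}\qx^{(e)}\quad\mbox{for each vertex $v$}.
\]
We call this matrix a \emph{superblock}. Its measurement ratio is $\alpha+2\eps$.

A superblock is computed by a unitary network. Two gates split each input into three wires, with amplitudes $\sqrt{1-\eps}$, $\sqrt{\eps/2}$ and $\sqrt{\eps/2}$. The normalized sum of $1/\eps$ wires takes fewer than $1/\eps$ gates. So the outer code adds at most four gates and two nonzero entries per column, and \eqref{eq:cost} is preserved.

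Decode each block separately, with noise level $\sigma/\sqrt{1-\eps}$. Fix a position $i$, and let $\sigma$ be small, depending on the block but not on $g$. By \eqref{eq:block}, the edges are erased at position $i$ independently, with probability $\delta\le C\eps^3$. Given the erasure pattern, every unerased estimate has mean squared error at most $C\sigma^2$.

For large $k$ we have $\delta/\eps\le1/2$. Condition on the erasure of an edge $e$, and let $s$ be the number of vertices in its component of erased edges. Then $s$ is dominated by the total size of two branching processes with binomial offspring of mean at most $1/2$. Hence its second moment is at most $C$.

Suppose that the component is a tree. At each of its vertices, subtract the unerased estimates from the rescaled vertex measurement. This estimates the sum of the erased entries at that vertex, with root mean squared error at most $C\sigma/\eps$. Add these estimates with alternating signs over the part of the tree on one side of $e$. All erased entries cancel except $x_i^{(e)}$, and the root mean squared error is at most $Cs\sigma/\eps$. The resulting contribution to the MSE per entry is at most
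\[
C\delta\sigma^2/\eps^2\le C\eps\sigma^2 .
\]
If the component contains a cycle, output zero. Then $s\ge g$, which has probability at most $C/g^2$. By the Cauchy--Schwarz inequality, this case contributes at most $C/g$. Thus, for all small $\sigma$ and every $g$, a superblock has MSE per entry at most
\begin{equation}\label{eq:super}
(\xi_0+C\eps)\sigma^2+C/g .
\end{equation}

It remains to restore the ratio $\alpha$. Fix a rational $\alpha'\in(\rho,\alpha)$ and build superblocks for it as well. They have ratio $\alpha'+2\eps$ and MSE per entry at most $C\sigma^2+C/g$. Put $\beta=2\eps/(\alpha-\alpha')$, which is less than one for large $k$. Let $g\to\infty$ so slowly with $N$ that the superblocks have $o(N)$ columns.

Let $\qA_N$ be the direct sum of as many superblocks of the first kind as fit into $(1-\beta)N$ columns and as many of the second kind as fit into $\beta N$ columns. They use at most $\alpha N$ rows. Complete the matrix with zero rows and $o(N)$ zero columns. By \eqref{eq:super},
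\[
\limsup_{N\to\infty}\mse(\qA_N)\le(\xi_0+C\eps+C\beta)\sigma^2
\]
for all small $\sigma$. Since $\beta\le C\eps$, the theorem follows. \hfill$\blacksquare$

\section*{\sc Appendix E: Mathematical Tools}
The first two lemmas are known, and we recall their proofs.

\begin{Lemma}\label{Lem:cover}
Every finite connected multigraph has finite normal covers of arbitrarily large girth. In particular, there are regular graphs of any given degree and arbitrarily large girth.
\end{Lemma}
\begin{IEEEproof}
The fundamental group is free and hence residually finite. The cyclically reduced closed walks of positive length at most $g$ represent finitely many nontrivial conjugacy classes. Choose a normal subgroup of finite index that avoids them, and take the corresponding cover. For the last assertion, start from a complete graph.
\end{IEEEproof}

\begin{Lemma}[Ailon \cite{Ailon}]\label{Lem:ent}
Define the entropy of a unitary matrix $\qU$ as $-\sum_{i,j}|U_{ij}|^2\log_2|U_{ij}|^2$. Multiplication by a gate, on either side, changes it by at most $2$.
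\end{Lemma}
\begin{IEEEproof}
A gate on the left changes two entries in column $j$ and preserves the sum $s_j$ of their squared moduli. Their contribution lies between $-s_j\log_2s_j$ and $-s_j\log_2s_j+s_j$, and $\sum_js_j=2$. The other side is symmetric.
\end{IEEEproof}

For $u,v\in[0,\infty]$, let $\varrho(u,v)=|(1+u)^{-1}-(1+v)^{-1}|$. For a random $u$ with an independent copy $u'$, let $\omega_q(u)=\|\varrho(u,u')\|_q$.

\begin{Lemma}\label{Lem:avg}
For $0\le j<k$, let $u_{j+1}$ have the law of $\sfM(u_j,u_j';s_j)$, where the arguments are independent and lie in one of the two ranges listed after \eqref{eq:M}. Let $\Gamma\ge1$, and let $c_0,\ldots,c_{k-1}\in[1/\Gamma,\Gamma]$ satisfy $\sum_j|c_{j+1}-c_j|\le\Gamma$. Put $\delta_j=\varrho(s_j,c_j)$.
\begin{itemize}
\item[(i)] If $\sum_j\|\delta_j\|_2^2\le\Gamma$, then $\omega_q(u_j)\le C(3/4)^j\omega_q(u_0)$ for every even $q$.
\item[(ii)] If $\sum_j\|\delta_j\|_2\le\Gamma$, then $\omega_2(u_j)\le C2^{-j/2}\omega_2(u_0)$.
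\end{itemize}
Here $0\le j\le k$, and $C$ depends only on $\Gamma$ and $q$.
\end{Lemma}
\begin{IEEEproof}
Set $c_k=c_{k-1}$. Put $U=1/(u_j+c_j)$, $U'=1/(u_j'+c_j)$ and $a_{j,q}=\|U-U'\|_q$. The last quantity is comparable to $\omega_q(u_j)$.

Let $W=1/(\sfM(u_j,u_j';s_j)+c_j)$. Since $\sfM$ lies between $u_j$ and $u_j'$, we can write $W=\vartheta U+(1-\vartheta)U'$ with $\vartheta\in[0,1]$. If $h=s_j-c_j$ has $|h|\le c_j/2$, then \eqref{eq:M} shows that we may take
\[
\vartheta=\frac{1+hU'}{2+h(U+U')},
\]
so that $|\vartheta-\frac12|\le C|h|\le C\delta_j$. Otherwise $\delta_j$ is bounded below, and $|\vartheta-\frac12|\le C\delta_j$ holds trivially. Since $\delta_j$ is independent of $(U,U')$,
\[
\left\|W-\tfrac12(U+U')\right\|_q\le C\|\delta_j\|_q\,a_{j,q}.
\]

The difference of two independent copies of $(U+U')/2$ has the form $(D+D')/2$, where $D$ and $D'$ are independent copies of the symmetric variable $U-U'$. By the binomial theorem, its $L^q$ norm is at most $2^{1/q-1}a_{j,q}+Ca_{j,q-2}$, with the convention $a_{j,0}=0$. The change of coordinate from $1/(u+c_j)$ to $1/(u+c_{j+1})$ has Lipschitz constant at most $1+C|c_{j+1}-c_j|$. Hence
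\begin{equation}\label{eq:arec}
a_{j+1,q}\le\big(1+C|c_{j+1}-c_j|\big)\Big[\big(2^{1/q-1}+C\|\delta_j\|_q\big)a_{j,q}+Ca_{j,q-2}\Big].
\end{equation}
The product of the first factors over all $j$ is bounded. For $q=2$, multiplying these inequalities proves (ii).

For (i), note that $\|\delta_j\|_q^q\le\|\delta_j\|_2^2$. So the term $C\|\delta_j\|_q$ in \eqref{eq:arec} exceeds $0.02$ for only a bounded number of $j$, and it never exceeds $C$. Since $2^{1/q-1}+0.02<0.73$, the product of any $m$ consecutive coefficients of $a_{j,q}$ is at most $C(0.73)^m$. Thus
\[
a_{j,q}\le C(0.73)^ja_{0,q}+C\sum_{i<j}(0.73)^{j-1-i}a_{i,q-2}.
\]
As $a_{0,q-2}\le a_{0,q}$, induction over even $q$ gives $a_{j,q}\le C(3/4)^ja_{0,q}$.
\end{IEEEproof}

\end{document}
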